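# A Short Proof of Consistency for Nearest Neighbor Estimates of Entropy of Multivariate Circular Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Misra, Singh and Hnizdo proposed two estimators of the entropy of a circular random vector, built from the circular distances between $n$ independent observations and their $k$th nearest neighbors. Their theorems assert that, for fixed $k$, both estimators are asymptotically unbiased and have vanishing variance, under logarithmic moment conditions of orders $1+\epsilon$ and $2+\epsilon$, respectively. We give a short, self-contained proof of all these assertions. It shows that, for fixed $k$, both estimators converge in mean square for every density on the torus with finite entropy. The proof consists of a Poisson limit, two counting inequalities and the dominated convergence theorem.

**Keywords:** circular distance; differential entropy; nearest neighbor; mean-square consistency; empirical distribution function

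## 1. Introduction

The conformation of a flexible molecule is largely described by its dihedral angles, so the calculation of its configurational entropy leads to a statistical problem on the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^m$ [1]. Given independent copies $\Theta_1,\dots,\Theta_n$ of a random vector $\Theta\in\mathbb T$ with an unknown density $f$, one wishes to estimate

$$H(f)=E(-\ln f(\Theta)).$$

For Euclidean data, Kozachenko and Leonenko [2] introduced an estimator based on nearest neighbor (NN) distances. Singh *et al.* [3] and Goria *et al.* [4] extended it to $k$th neighbors. Misra, Singh and Hnizdo [5] adapted it to the circular distances

$$d_1(\phi,\psi)=\Big(\sum_{i=1}^m\big(\pi-\big|\pi-|\phi_i-\psi_i|\big|\big)^2\Big)^{1/2},\qquad d_2(\phi,\psi)=\Big(2\sum_{i=1}^m\big(1-\cos(\phi_i-\psi_i)\big)\Big)^{1/2},$$

where $\phi,\psi\in[0,2\pi)^m$. For either distance, let $V(r)$ be the volume of a ball of radius $r$, and let $R_i$ be the distance from $\Theta_i$ to its $k$th nearest neighbor among the other observations. The estimator is

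$$\hat H_{k,n}=\frac1n\sum_{i=1}^n\ln\big(nV(R_i)\big)-L_{k-1}+\gamma, \tag{1}$$

where $L_j=\sum_{i=1}^j1/i$, $L_0=0$, and $\gamma$ is Euler's constant. We write $\hat H^{(1)}_{k,n}$ or $\hat H^{(2)}_{k,n}$ to indicate the distance.

Theorems 2.1 and 3.1 of [5] amount to the statement that $E\hat H^{(j)}_{k,n}\to H(f)$ for fixed $k$, provided that

$$E|\ln f(\Theta)|^{p}<\infty\quad\text{and}\quad E|\ln d_j(\Theta_1,\Theta_2)|^{p}<\infty \tag{2}$$

for some $p>1$. Theorems 2.2 and 3.2 of [5] state that the variance tends to zero if (2) holds for some $p>2$.

Only the first of these four theorems is argued in detail there. The argument conditions on $\Theta_1=\theta$, bounds a conditional moment in a long appendix, and then integrates over $\theta$. The last step uses $\limsup\int\le\int\limsup$ without exhibiting an integrable majorant. Pál *et al.* [6] pointed out the same difficulty in [2,4].

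Other methods have since been developed for related estimators. Penrose and Yukich [7] ($k=1$) and Leonenko *et al.* [8] (fixed $k$) proved mean-square consistency for bounded, compactly supported densities on manifolds; a Euclidean version under a tail condition is also stated in [7]. Their tool is a general law of large numbers for point processes, whose mean-square form requires the summands to have bounded moments of some order above two. Bulinski and Dimitrov [9,10] completed the conditional argument in Euclidean space by assuming integrability of powers of local maximal and minimal functions of $f$.

The closest earlier result is that of Devroye and Györfi [11], who built on the work of Biau and Devroye [12]. For $k=1$, the Euclidean distance and bounded support, they obtained $L^1$ and almost sure convergence whenever the entropy is finite. They also characterized $L^1$ convergence for unbounded support. Their analysis uses Hardy–Littlewood maximal inequalities, an inequality of Efron–Stein type with a covering by cones and, for almost sure convergence, an ergodic theorem.

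In this paper we prove that $E(\hat H^{(j)}_{k,n}-H(f))^2\to0$ for $j=1,2$ and every fixed $k$, assuming only that

$$\int_{\mathbb T}f(\theta)\,|\ln f(\theta)|\,d\theta<\infty. \tag{3}$$

Since (2) implies (3), this contains all four theorems of [5]. We write the error of the estimator as the integral of a difference of two distribution functions, one of them empirical, and dominate the integrand by counting. Bias and variance are thereby handled together. No maximal function, differentiation theorem, Efron–Stein inequality or point process theory is needed.

Two ingredients are familiar. The Poisson limit goes back to [2,3], and the packing argument for large distances is of a classical kind (compare [8,13]). Empirical distribution functions of weighted NN volumes were studied by Bickel and Breiman [14]. What we believe to be new is the bound for small distances, Lemma 2.2 (iii), and its use with Minkowski's inequality to obtain mean-square convergence from a first moment of $\ln f(\Theta)$.

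Section 2 gives the proof for $d_1$, and Section 3 checks that it applies to $d_2$. Section 4, which is not needed for the theorems of [5], shows that (3) cannot be dropped and gives an example.

## 2. Consistency of the Estimates Based on Circular Distance $d_1$

Write $d=d_1$, and let $|h|$ denote the Euclidean norm. We use only the following properties of $d$.

**(D)** *The function $d$ is a translation-invariant metric on $\mathbb T$. On $[-\pi,\pi]^m$, the function $h\mapsto d(h,0)$ is continuous, is strictly increasing in each $|h_i|$, and satisfies $\frac2\pi|h|\le d(h,0)\le|h|$.*

These hold for $d_1$, which is the Euclidean product of $m$ arc-length metrics and has $d_1(h,0)=|h|$ on $[-\pi,\pi]^m$. Let $N_r(\theta)=\{\mu\in\mathbb T:d(\theta,\mu)\le r\}$. Its volume $V(r)$ does not depend on $\theta$. Let $\Delta$ be the diameter of $\mathbb T$.

**Lemma 2.1.** The function $V$ is a continuous, strictly increasing map of $[0,\Delta]$ onto $[0,(2\pi)^m]$, and $V(r)\le\pi^mV(r/2)$.

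**Proof.** Identify $\mathbb T$ with $[-\pi,\pi)^m$. A sphere $\{h:d(h,0)=r\}$ meets each line parallel to the first axis in at most two points, so it has volume zero. Hence $V$ is continuous and $V(0)=0$. For $0\le r<r'\le\Delta$, the set $\{h:r<d(h,0)<r'\}$ is open, and it is nonempty by the intermediate value theorem. Hence $V(r)<V(r')$. Finally, $d(h/\pi,0)\le|h|/\pi\le d(h,0)/2$, so the map $h\mapsto h/\pi$ sends $N_r(0)$ into $N_{r/2}(0)$. ∎

**Remark 2.1.** Open and closed balls thus have the same volume. If $h$ is uniform on $[-\pi,\pi)^m$, the variables $(h_i/\pi)^2$ are independent with the beta$(\frac12,1)$ distribution function $\sqrt x$. For $d_1$ this gives $V(r)=(2\pi)^mA_m(r^2/\pi^2)$, where $A_m$ is the distribution function of their sum. So (1) is exactly the estimator (17) of [5].

Fix $k\ge1$ and let $n>k$. Define

$$T_i=\ln\big(nV(R_i)\big),\qquad F_n(u)=\frac1n\,\#\{i:T_i\le u\}.$$

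The $T_i$ are exchangeable, and they are almost surely finite because the observations are almost surely distinct. Whenever $e^u<n(2\pi)^m$, Lemma 2.1 provides a unique radius $r=r_n(u)\in(0,\Delta)$ with $nV(r)=e^u$. For this radius,

$$T_i\le u\iff\Theta_j\in N_r(\Theta_i)\ \text{ for at least $k$ indices } j\ne i. \tag{4}$$

To describe the limit of $F_n$, let $Y$ be independent of $\Theta$, with the gamma density $y^{k-1}e^{-y}/\Gamma(k)$. Recall that $P(Y\le x)$ is the probability that a Poisson variable with mean $x$ is at least $k$. Recall also that $\ln Y$ is integrable, with $E\ln Y=\Gamma'(k)/\Gamma(k)=L_{k-1}-\gamma$. Put

$$S=\ln Y-\ln f(\Theta),\qquad F(u)=P(S\le u)=P\big(Y\le e^uf(\Theta)\big).$$

For a random variable $Z$, we write $\|Z\|=(EZ^2)^{1/2}$.

**Lemma 2.2.** The following hold for every density $f$ on $\mathbb T$.

(i) For each real $u$, $\|F_n(u)-F(u)\|\to0$ as $n\to\infty$.

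(ii) For each real $u$ and each $n>k$, $\;1-F_n(u)\le k(2\pi^2)^me^{-u}$.

(iii) For each $u<0$ and each $n>k$,

$$\|F_n(u)\|\le\sqrt2\,q(u)+2e^{u/4},\qquad\text{where } q(u)=P\big(\ln f(\Theta)>|u|/2\big).$$

**Proof.** Throughout, $r=r_n(u)$.

(i) Let $f_n(\theta)$ be the average of $f$ over $N_r(\theta)$. Since $r\to0$ and translation is continuous in $L^1$,

$$\int_{\mathbb T}|f_n-f|\,d\theta\le\sup_{|h|\le\pi r/2}\int_{\mathbb T}|f(\theta+h)-f(\theta)|\,d\theta\to0.$$

It is enough to show that every subsequence has a further subsequence along which (i) holds. We may therefore assume that $f_n\to f$ almost everywhere.

Condition on $\Theta_1=\theta_1$ and $\Theta_2=\theta_2$, where $\theta_1\ne\theta_2$ are points at which $f_n\to f$. For large $n$, the balls $N_r(\theta_1)$ and $N_r(\theta_2)$ are disjoint. Each of the other $n-2$ observations falls into $N_r(\theta_j)$ with probability $e^uf_n(\theta_j)/n$. The numbers falling into the two balls therefore have the joint generating function

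$$\Big(1+\frac{e^u}{n}\sum_{j=1}^2(z_j-1)f_n(\theta_j)\Big)^{n-2}\longrightarrow\ \prod_{j=1}^2\exp\big((z_j-1)e^uf(\theta_j)\big).$$

So they converge in distribution to independent Poisson variables with means $e^uf(\theta_1)$ and $e^uf(\theta_2)$. Using (4) and integrating over $(\theta_1,\theta_2)$ by bounded convergence, we obtain

$$P(T_1\le u)\to F(u),\qquad P(T_1\le u,\ T_2\le u)\to F(u)^2.$$

By exchangeability, $EF_n(u)\to F(u)$ and $E\big(F_n(u)^2\big)\to F(u)^2$, which proves (i).

(ii) If $e^u\ge n(2\pi)^m$, then $F_n(u)=1$. Otherwise, consider the $n(1-F_n(u))$ balls $N_{r/2}(\Theta_i)$ with $T_i>u$. If $k+1$ of them had a common point, their centers would be within distance $r$ of one another, contrary to (4). Thus they cover each point of $\mathbb T$ at most $k$ times, and

$$n\big(1-F_n(u)\big)V(r/2)\le k(2\pi)^m.$$

By Lemma 2.1, $nV(r/2)\ge\pi^{-m}e^u$, which proves (ii).

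(iii) Let $C_i$ be the event that $d(\Theta_i,\Theta_j)\le r$ for some $j\ne i$, and let $M$ be the number of the events $C_1,\dots,C_n$ that occur. By (4), $nF_n(u)\le M$. Since $d$ is symmetric, $M$ *cannot equal* $1$. Hence $M^2\le2M(M-1)$, and

$$E\big(F_n(u)^2\big)\le\frac{2}{n^2}E\big(M(M-1)\big)\le2P(C_1\cap C_2). \tag{5}$$

Put $s=e^{-u/2}$. Taking a union bound over the neighbor and integrating over $\Theta_1$ first, we get

$$P\big(C_1,\ f(\Theta_1)\le s\big)\le(n-1)\,E\int_{N_r(\Theta_2)}f(\theta)\,\mathbf 1\{f(\theta)\le s\}\,d\theta\le nsV(r)=e^{u/2}. \tag{6}$$

The same bound holds for $P(C_2,\ f(\Theta_2)\le s)$. By independence, the probability that $f(\Theta_1)$ and $f(\Theta_2)$ both exceed $s$ is $q(u)^2$. Therefore

$$P(C_1\cap C_2)\le q(u)^2+2e^{u/2}.$$

Substituting in (5) and taking square roots proves (iii). ∎

**Theorem 2.1.** Suppose that $f$ satisfies (3), and let $k\ge1$ be fixed. Then $\hat H^{(1)}_{k,n}$ has a finite second moment for every $n>k$, and

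$$\lim_{n\to\infty}E\big(\hat H^{(1)}_{k,n}-H(f)\big)^2=0.$$

**Proof.** By (3), $S$ is integrable and $ES=L_{k-1}-\gamma+H(f)$. If a distribution function $K$ has a finite mean, that mean equals $\int(\mathbf 1\{u\ge0\}-K(u))\,du$. Applying this to $F_n$ and to $F$ gives

$$\hat H^{(1)}_{k,n}-H(f)=\frac1n\sum_{i=1}^nT_i-ES=\int_{-\infty}^\infty\big(F(u)-F_n(u)\big)\,du.$$

By Minkowski's integral inequality,

$$\big\|\hat H^{(1)}_{k,n}-H(f)\big\|\le\int_{-\infty}^\infty\|F_n(u)-F(u)\|\,du. \tag{7}$$

The integrand tends to zero by Lemma 2.2 (i). By parts (ii) and (iii), it is bounded for all $n>k$ by

$$g(u)=\begin{cases}F(u)+\sqrt2\,q(u)+2e^{u/4},&u<0,\\[2pt] 1-F(u)+k(2\pi^2)^me^{-u},&u\ge0.\end{cases}$$

The function $g$ is integrable, because

$$\int_{-\infty}^0F(u)\,du+\int_0^\infty(1-F(u))\,du=E|S|<\infty,\qquad\int_{-\infty}^0q(u)\,du=2E\big(\ln f(\Theta)\big)^+<\infty.$$

So the right side of (7) is finite, and it tends to zero by dominated convergence. ∎

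The mean squared error is the sum of the variance and the squared bias. The uncorrected estimator of [5] is $\hat G^{(j)}_{k,n}=\hat H^{(j)}_{k,n}+L_{k-1}-\gamma-\ln k$. We therefore obtain Theorems 2.1 and 2.2 and Corollary 2.1 of [5] in the following form.

**Corollary 2.1.** Let $k$ be fixed. Under (3), and in particular under (2) with any $p>1$,

$$E\hat G^{(1)}_{k,n}\to L_{k-1}-\gamma-\ln k+H(f),\qquad E\hat H^{(1)}_{k,n}\to H(f),\qquad\operatorname{Var}\hat H^{(1)}_{k,n}\to0.$$

Thus $\hat H^{(1)}_{k,n}$ is asymptotically unbiased and consistent.

## 3. Consistency of the Estimates Based on Circular Distance $d_2$

**Lemma 3.1.** The distance $d_2$ has the properties (D).

**Proof.** The number $d_2(\phi,\psi)$ is the Euclidean distance between the images of $\phi$ and $\psi$ under the embedding $\theta\mapsto(\cos\theta_i,\sin\theta_i)_{i\le m}$ of $\mathbb T$ in $\mathbb R^{2m}$. So $d_2$ is a metric, and it depends only on $\phi-\psi$. Moreover, $d_2(h,0)^2=\sum_i\big(2\sin(|h_i|/2)\big)^2$. On $[0,\pi]$, the function $2\sin(t/2)$ is continuous, is strictly increasing, and lies between $2t/\pi$ and $t$. ∎

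**Remark 3.1.** For uniform $h$, the variables $\sin^2(h_i/2)$ are independent with the beta$(\frac12,\frac12)$ distribution function $\frac2\pi\arcsin\sqrt x$. For $d_2$ this gives $V(r)=(2\pi)^mB_m(r^2/4)$, where $B_m$ is the distribution function of their sum. So (1) is exactly the estimator (23) of [5].

**Theorem 3.1.** Suppose that $f$ satisfies (3), and let $k\ge1$ be fixed. Then $\hat H^{(2)}_{k,n}$ has a finite second moment for every $n>k$, and $E\big(\hat H^{(2)}_{k,n}-H(f)\big)^2\to0$.

**Proof.** The proofs of Lemmas 2.1 and 2.2 and of Theorem 2.1 use no property of the distance other than (D), which holds by Lemma 3.1. ∎

This gives Theorems 3.1 and 3.2 and Corollary 3.1 of [5].

**Corollary 3.1.** For fixed $k$ and under (3), the conclusions of Corollary 2.1 hold for $\hat G^{(2)}_{k,n}$ and $\hat H^{(2)}_{k,n}$.

## 4. Necessity of the Entropy Condition and an Example

Since $-t\ln t\le1/e$ and $\mathbb T$ has finite volume, we always have $E(-\ln f(\Theta))^+<\infty$. Thus (3) fails exactly when $H(f)=-\infty$. In that case the estimators have no finite limit.

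**Theorem 4.1.** Suppose that (3) fails, and let $k\ge1$ be fixed. Then, for either distance, $\hat H_{k,n}\to-\infty$ in probability and $E\hat H_{k,n}\to-\infty$.

**Proof.** Here $ES^+<\infty$ and $ES=-\infty$. For each $a>0$,

$$\hat H_{k,n}+L_{k-1}-\gamma\le\frac1n\sum_{i=1}^n\max(T_i,-a)=-a+\int_{-a}^\infty\big(1-F_n(u)\big)\,du.$$

By Lemma 2.2 (i) and (ii), Minkowski's inequality and dominated convergence, the right side tends in mean square to

$$-a+\int_{-a}^\infty(1-F(u))\,du=E\max(S,-a).$$

This constant tends to $-\infty$ as $a\to\infty$, which proves both assertions. ∎

The following example shows what is gained by weakening (2). Take $m=1$ and $2<b\le3$, and let

$$f(\theta)=\frac{b-1}{\theta\,(\ln(1/\theta))^{b}},\qquad0<\theta<1/e,$$

with $f=0$ elsewhere. Then $Z=\ln(1/\Theta)$ has density $(b-1)z^{-b}$ on $(1,\infty)$, and

$$\ln f(\Theta)=Z-b\ln Z+\ln(b-1).$$

So $\ln f(\Theta)$ has a finite mean and an infinite variance. Condition (2) fails for every $p\ge2$, and even the average $-\frac1n\sum_i\ln f(\Theta_i)$, which uses the true density, has infinite mean squared error for every $n$. Nevertheless, the NN estimators converge in mean square by Theorems 2.1 and 3.1.

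Inequality (5) explains the difference. One observation near the singularity is enough to make $\ln f$ large, whereas a small NN distance requires two.

## References

1. Hnizdo, V.; Darian, E.; Fedorowicz, A.; Demchuk, E.; Li, S.; Singh, H. Nearest-neighbor nonparametric method for estimating the configurational entropy of complex molecules. *J. Comput. Chem.* **2007**, *28*, 655–668.
2. Kozachenko, L.F.; Leonenko, N.N. Sample estimate of the entropy of a random vector. *Probl. Inf. Transm.* **1987**, *23*, 95–101.
3. Singh, H.; Misra, N.; Hnizdo, V.; Fedorowicz, A.; Demchuk, E. Nearest neighbor estimates of entropy. *Am. J. Math. Manag. Sci.* **2003**, *23*, 301–321.
4. Goria, M.N.; Leonenko, N.N.; Mergel, V.V.; Novi Inverardi, P.L. A new class of random vector entropy estimators and its applications in testing statistical hypotheses. *J. Nonparametr. Stat.* **2005**, *17*, 277–297.
5. Misra, N.; Singh, H.; Hnizdo, V. Nearest neighbor estimates of entropy for multivariate circular distributions. *Entropy* **2010**, *12*, 1125–1144.
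6. Pál, D.; Póczos, B.; Szepesvári, C. Estimation of Rényi entropy and mutual information based on generalized nearest-neighbor graphs. **2010**, arXiv:1003.1954.
7. Penrose, M.D.; Yukich, J.E. Limit theory for point processes in manifolds. *Ann. Appl. Probab.* **2013**, *23*, 2161–2211.
8. Leonenko, N.; Makogin, V.; Cadirci, M.S. The entropy based goodness of fit tests for generalized von Mises-Fisher distributions and beyond. **2020**, arXiv:2010.10918.
9. Bulinski, A.; Dimitrov, D. Statistical estimation of the Shannon entropy. **2018**, arXiv:1801.02050.
10. Bulinski, A.; Dimitrov, D. Statistical estimation of the Kullback-Leibler divergence. **2019**, arXiv:1907.00196.
11. Devroye, L.; Györfi, L. On the consistency of the Kozachenko-Leonenko entropy estimate. **2021**, arXiv:2102.12952.
12. Biau, G.; Devroye, L. *Lectures on the Nearest Neighbor Method*; Springer: Cham, Switzerland, 2015.
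13. Yukich, J.E. *Probability Theory of Classical Euclidean Optimization Problems*; Lecture Notes in Mathematics 1675; Springer: Berlin, Germany, 1998.
14. Bickel, P.J.; Breiman, L. Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. *Ann. Probab.* **1983**, *11*, 185–214.
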